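# The worst-case gain from flight fares in a bilevel strategic pricing model

Claude

*Autonomous unpublished manuscript*

**Abstract** In the bilevel model of Marcotte, Savard and Zhu, an airline prices the legs of a network for travellers whose value of time is continuously distributed. We bound the factor by which its optimal revenue can grow when it prices whole flights instead. Let the network have $N$ legs, with at most $\ell$ legs per flight. For log-concave densities the factor is $O(N^3\log 2\ell)$, whatever the numerical data. An example with many markets, uniform densities and $\ell=4$ attains $\Omega(N^3)$. With a single market, the factor can reach $N^{3-\varepsilon}$ for a truncated exponential density and $N^{2.58}$ for a uniform one. For arbitrary densities and unrestricted $\ell$, the worst case is $N^{\Theta(\log N)}$.

**Keywords:** Pricing, Revenue management, Bilevel programming, Price discrimination, Parametric shortest paths

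---

## 1. Introduction

An airline sells the same seat at different prices according to the passenger's itinerary. Bilevel models of network pricing, starting with Labbé, Marcotte and Savard (1998), usually attach one price to each leg. Marcotte, Savard and Zhu (2009) keep this convention in a model with a continuously distributed value of time (VOT), and show that revenue is piecewise concave and quadratic when the density is uniform. They adopt leg fares to simplify the exposition, and point to Côté, Marcotte and Savard (2003) for a model with flight fares.

In this paper, we measure what the simplification can cost. The *gain* of an instance is the optimal revenue from flight fares divided by the optimal revenue from leg fares. Table 1 summarizes our bounds for networks with $N$ legs, the competitors' included, and at most $\ell$ legs per flight.

| Densities | Markets | Lower bound | Upper bound |
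|---|---|---|---|
| uniform, or log-concave | any number | $\Omega(N^3)$, with $\ell=4$ | $O(N^3\log 2\ell)$ |
| log-concave | one | $N^{3-\varepsilon}$, with $\ell=\ell(\varepsilon)$ | $O(N^3\log 2\ell)$ |
| uniform | one | $N^{\log_2 6-\varepsilon}$, with $\ell=\ell(\varepsilon)$ | $O(N^3\log 2\ell)$ |
| arbitrary ($3\le\ell\le N$) | one, or any number | $N^{\Omega(\log \ell)}$ | $N^{O(\log \ell)}$ |

Table 1: Worst-case gain from flight fares

In particular, for uniform densities and any fixed $\ell\ge4$, the worst-case gain is $\Theta(N^3)$. The lower bounds need only one leg controlled by the leader. The upper bounds hold even in comparison with one common fare on all the leader's legs.

The closest earlier results concern finitely many followers. With $m$ priced legs, Roch, Savard and Marcotte (2005) obtain an $O(\log m)$ approximation for one follower. Briest, Hoefer and Krysta (2008) show that a common fare loses a factor $O(\log mk)$ for $k$ unit followers; see also Balcan, Blum and Mansour (2008). For weighted followers, Briest et al. prove a factor $O(m^2)$ relative to the best *leg* fares. Cristi and Schröder (2019) treat negative leg fares as a restricted form of bundle pricing and find a worst-case benefit of $\Theta(\log mk)$ for $k\le 2^m$. These results do not bound the gain for a continuum of travellers.

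Gaps between simple and general tariffs are also known for buyers with multidimensional types (Hart and Nisan 2019). From that literature we borrow the use of customer groups with geometrically spaced values and equal revenues. Here, however, a traveller has only one private parameter. We also draw on the theory of parametric shortest paths (Gusfield 1980, Carstensen 1983, Mulmuley and Shah 2001), by which a market can have $N^{\Theta(\log N)}$ undominated flights. Our results show that a complexity of this order can be turned into revenue for general densities, but not for log-concave or unimodal ones.

Section 2 states the model. Sections 3 and 4 prove the upper bounds. Section 5 gives the cubic example, and Section 6 the examples with one market.

## 2. Leg fares and flight fares

Consider 1000 travellers whose VOT $\alpha$ is uniform on $[0,100]$. The leader owns one leg, which feeds a slow and a fast connection. Before the leader's fare, these two flights cost $200+20\alpha$ and $800+12\alpha$. A competing flight costs $300+20\alpha$, and ties favour the leader.

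A leg fare of 100 attracts everyone and earns 100 000. A fare $\tau\in(100,300]$ earns only $1.25\,\tau(300-\tau)$. Charging 100 on the slow flight and 200 on the fast one earns 112 500.

In general, the network is a directed graph, possibly with parallel arcs, and we use the following notation.

| Symbol | Meaning |
|---|---|
| $A_1$, $A_2$ | legs of the leader and of the competition, $N$ in total |
| $C_a\ge0$ | duration of leg $a$ |
| $T_a\ge 0$ | fare on leg $a$, fixed for $a\in A_2$ |
| $W$ | set of markets (origin-destination pairs), at most $N^2$ in number |
| $K_w$ | flights (simple paths) of market $w$, each with at most $\ell$ legs |
| $d_w$, $\psi_w$ | demand of market $w$ and its VOT density on $[0,\alpha_{\max}]$ |

Every market is assumed to have a flight that avoids $A_1$. A *customer* is a pair $(w,\alpha)$, and $\mu$ is the measure on customers with density $d_w\psi_w(\alpha)$. Before the leader's fare, flight $p$ costs

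$$c_p(\alpha)=\sum_{a\in p\cap A_2}T_a+\alpha\sum_{a\in p}C_a .$$

**Definition 2.1** *A tariff assigns a fare $\Pi_p\ge0$ to each flight, with $\Pi_p=0$ if $p$ avoids $A_1$. It is a leg tariff if $\Pi_p=\sum_{a\in p\cap A_1}T_a$ for some nonnegative leg fares, and a flat tariff if these leg fares are all equal.*

Each customer minimizes $c_p(\alpha)+\Pi_p$, with ties broken in favour of the leader, and pays the leader $\Pi_p$. Let $R_{\rm flight}$, $R_{\rm leg}$ and $R_{\rm flat}$ be the suprema of revenue over all tariffs, leg tariffs and flat tariffs. Thus $R_{\rm leg}$ is the optimal value in the model of Marcotte et al., and the gain is $R_{\rm flight}/R_{\rm leg}$.

No customer pays more than the *surplus*

$$S(w,\alpha)=\min_{p\in K_w,\ p\cap A_1=\emptyset}c_p(\alpha)-\min_{p\in K_w}c_p(\alpha). \tag{1}$$

Hence $R_{\rm flat}\le R_{\rm leg}\le R_{\rm flight}\le\int S\,d\mu$. A *breakpoint* of market $w$ is a point of $(0,\alpha_{\max})$ at which one of the two minima in (1) changes slope.

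## 3. The scales of the surplus

The *ratio* of an interval $[s,s']\subset(0,\infty)$ is $s'/s$. Our first lemma is an integral form of the single-price argument of Briest et al. (2008) and Balcan et al. (2008).

**Lemma 3.1** *For $0<s\le s'$,*

$$\int_{\{S\ge s\}}\min(S,s')\,d\mu\le 2\ln(2\ell s'/s)\,R_{\rm flat}.$$

**Proof.** Fix a customer with $S\ge s$. Under the flat fare $\tau$, let $u(\tau)$ be the customer's cost and $n(\tau)\le\ell$ the number of the leader's legs used. The function $u$ is piecewise affine, and $u'=n$ except at finitely many points.

A flight that meets $A_1$ costs at least $u(0)+s'$ under the fare $s'$, and any other flight costs at least $u(0)+S$. Therefore

$$\min(S,s')\le u(s')-u(0)\le \frac s2+\int_{s/(2\ell)}^{s'}n(\tau)\,d\tau .$$

Since $s\le\min(S,s')$, the last integral is at least $\frac12\min(S,s')$. Integrate over customers and use $\int n(\tau)\,d\mu\le R_{\rm flat}/\tau$. $\square$

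The next lemma is a variant of Goemans's lemma on geometric sequences of signed sums (see Radzik 1998). We prove it by the classical counting argument for distinct subset sums.

**Lemma 3.2** *Let $\xi\in\mathbb R^d$ and let $B\ge8$ be an integer. The nonzero numbers $|\langle z,\xi\rangle|$, for $z\in\mathbb Z^d$ with $\|z\|_1\le B$, can be covered by $3d$ intervals of ratio $B$.*

**Proof.** Let $v_1$ be the least of these numbers, and $v_{i+1}$ the least one that is at least $Bv_i$. This process ends at some $v_q$, and the intervals $[v_i,Bv_i]$ form a cover. Write $v_i=\langle z_i,\xi\rangle$.

The $B^q$ sums $\sum_i b_iv_i$ with $b_i\in\{0,\dots,B-1\}$ are distinct, because $(B-1)\sum_{i<k}v_i<v_k$. The integer vectors $\sum_i b_iz_i$ are therefore distinct. Their $j$th coordinate takes at most $1+B\sum_i|z_{ij}|$ values. By the inequality of arithmetic and geometric means,

$$B^q\le(1+B^2q/d)^d .$$

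With $t=q/d$, this reads $B^t\le1+B^2t$, which fails for $t\ge3$. $\square$

From now on, $B=8\ell^2$.

**Lemma 3.3** *Over all markets, the positive values of $S$ at breakpoints can be covered by $9N^3$ intervals of ratio $B^2$. The nonzero absolute slopes of $S$ can be covered by $3N$ intervals of ratio $B$.*

**Proof.** Let $T$ be the vector of competing fares, extended by zero on $A_1$. On each affine piece, $S=\langle x,T\rangle+\alpha\langle x,C\rangle$, where $x$ is a difference of two flight incidence vectors. Since $\|x\|_1\le2\ell$, Lemma 3.2 gives the second claim.

At a breakpoint, two flights of different durations have equal cost. Thus $\alpha=-\langle y,T\rangle/\langle y,C\rangle$ for another such difference $y$, and

$$S=\frac{\sum_{a,b}(x_ay_b-y_ax_b)\,T_aC_b}{\langle y,C\rangle}. \tag{2}$$

The numerator is an integer combination of the $N^2$ numbers $T_aC_b$, with coefficient norm at most $B$. By Lemma 3.2, its absolute value lies in one of $3N^2$ intervals of ratio $B$. The absolute value of the denominator lies in one of $3N$ such intervals. Taking quotients proves the first claim. $\square$

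**Theorem 3.1** *If every density $\psi_w$ is log-concave, then*

$$R_{\rm flight}\le\int S\,d\mu\le 1728\,N^3\ln(512\,\ell^5)\,R_{\rm flat}.$$

**Proof.** We construct a union $Z$ of at most $18N^3$ intervals, each of ratio at most $4B^2$, such that

$$\int S\,d\mu\le48\int_{\{S\in Z\}}S\,d\mu. \tag{3}$$

Applying Lemma 3.1 to each interval then gives the theorem.

*Step 1: cells.* We may take each density to be continuous on its closed support. Cut this support into *cells* at the breakpoints and at one mode. At most three cell endpoints per market are not breakpoints. By Lemma 3.3, $12N^3$ intervals of ratio $4B^2$ suffice to cover $[v/2,2v]$ for every positive value $v$ of $S$ at a cell endpoint. Put these intervals in $Z$.

Consider a cell $I=[a,b]$ to the right of the mode, and write $\rho=d_w\psi_w$. Cells to the left are treated by reflection. Let $\omega\le b-a$ be the largest length with $\rho(a+\omega)\ge\rho(a)/2$. Let $H$ be the maximum of $S$ on $[a,a+\omega]$, and define the weight

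$$m(I)=\rho(a)\,\omega H.$$

If $H=0$, then $S$ vanishes on $I$ and we discard the cell.

If $\omega<b-a$, then $\rho(a+\omega)=\rho(a)/2$. For $t\ge1$ with $a+t\omega\in I$, log-concavity gives $\rho(a+t\omega)\le2^{-t}\rho(a)$. Also $S(a+t\omega)\le tH$, since $S$ is affine and nonnegative on $I$. In all cases,

$$\int_I S\rho\le m(I)\Big(1+\int_1^\infty t2^{-t}\,dt\Big)\le3m(I). \tag{4}$$

Call $I$ *good* if $[H/2,H]\subset Z$. On one half of $[a,a+\omega]$ we have $H/2\le S\le H$, so a good cell satisfies

$$\int_{I\cap\{S\in Z\}}S\rho\ge m(I)/8. \tag{5}$$

*Step 2: steep cells.* A cell is already good if $\omega=b-a$ or $H\le2S(a)$. Call the other cells *steep*. The absolute slope $\sigma$ of $S$ on a steep cell satisfies $H/2<\sigma\omega\le H$.

Group the steep cells by market, by side of the mode, and by the slope interval of Lemma 3.3. There are at most $6N^3$ groups. List a group as $I_0,I_1,\dots$, moving away from the mode.

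The density halves within each steep cell, so $\rho(a_i)\le2^{-i}\rho(a_0)$. By log-concavity, the length needed to halve the density does not increase away from the mode, so $\omega_i\le\omega_0$. Hence

$$H_i\le2\sigma_i\omega_i\le2B\sigma_0\omega_0\le2BH_0.$$

Add $[H_0/2,\,2BH_0]$ to $Z$. Then $I_0$ is good, as is every $I_i$ with $H_i\ge H_0$. The remaining cells of the group have $i\ge1$ and $m(I_i)\le2^{-i}m(I_0)$, so their total weight is at most $m(I_0)$.

Good cells therefore carry at least half of the total weight. Together with (4) and (5), this proves (3). $\square$

If all customers shared one VOT $\alpha$, their surpluses would have the form $\langle x,T+\alpha C\rangle$, and Lemmas 3.1 and 3.2 would give a factor $O(N\log2\ell)$. The two further powers of $N$ come from the variation in the VOT.

## 4. Densities that are not log-concave

For general densities we bound payments rather than surplus. Let

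$$R^*=\sup_{s>0}s\,\mu(S\ge s).$$

Lemma 3.1 with $s'=s$ gives $R^*\le2\ln(2\ell)R_{\rm flat}$. The next proof uses the envelope argument of Myerson (1981).

**Lemma 4.1** *In one market, let $I$ be an interval with no breakpoint in its interior. Any tariff collects at most $5R^*$ from the customers in $I$.*

**Proof.** Let $[x_0,H]$ be the range of $S$ on the closure of $I$. Customers with $S\ge H/2$ pay at most $H$ each, hence at most $2R^*$ in total. We may therefore assume $x_0<H/2$, and parametrize $I$ by $x=S$.

Let $s_p(x)$ be the first minimum in (1), less $c_p$. This function is affine, and $s_p(x)\le x$. The function $U=\max_p(s_p-\Pi_p)$ is convex, piecewise affine and nonnegative.

Let $x\in(x_0,H/2)$ be a point where $U$ is differentiable. The flight $p$ chosen at $x$ has slope $U'(x)$. From $s_p(x)\ge0$ and $s_p(H)\le H$ we obtain $U'(x)\le2$.

Thus $\gamma=\max(U',0)$ is a nondecreasing step function on $(x_0,H/2)$, whose jumps $\Delta\gamma(y)$ sum to at most 2. Convexity and nonnegativity give $U(x)\ge\int_{x_0}^x\gamma$. Consequently

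$$\Pi_p=s_p(x)-U(x)\le x_0+(x-x_0)\gamma(x)-\int_{x_0}^x\gamma=x_0+\sum_{x_0<y<x}(y-x_0)\Delta\gamma(y).$$

These customers therefore pay at most

$$x_0\,\mu(S\ge x_0)+\sum_y y\,\mu(S\ge y)\,\Delta\gamma(y)\le3R^*. \qquad\square$$

**Theorem 4.1** *Let $N\ge2$.*

*(i) For arbitrary densities, $R_{\rm flight}\le N^{O(\log2\ell)}R_{\rm flat}$.*

*(ii) If, for each market, $[0,\alpha_{\max}]$ splits into at most $k$ intervals on which $\psi_w$ is monotone, then $R_{\rm flight}=O(k|W|N^4\log^2 2\ell)\,R_{\rm flat}$.*

**Proof.** (i) We use the argument of Gusfield (1980). Let $\Lambda_h$ bound the number of affine pieces of the least cost of a walk with at most $h$ arcs between two given nodes. We may take $\Lambda_1=N+1$.

The cost for $2h$ arcs is a minimum, over at most $2N$ intermediate nodes, of concave functions with at most $2\Lambda_h$ pieces. We may thus take $\Lambda_{2h}=4N\Lambda_h$. Since costs are nonnegative, each minimum in (1) has $N^{O(\log2\ell)}$ pieces. Apply Lemma 4.1 between consecutive breakpoints of each market.

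(ii) Cut each monotonicity interval into cells at the breakpoints. Set aside its first and last cell, so that both ends of each remaining cell are breakpoints. Let $Z_0$ be the union of the intervals $[v/2,v]$, over the positive breakpoint values $v$ of $S$. Lemmas 3.1 and 3.3 give

$$\int_{\{S\in Z_0\}}S\,d\mu=O(N^3\log2\ell)\,R_{\rm flat}. \tag{6}$$

Let $H$ be the maximum of $S$ on a remaining cell $I$. If $S\ge H/2$ throughout $I$, its surplus is counted in (6). Otherwise, let $\sigma$ be the absolute slope of $S$ on $I$. Then $I$ has length at most $H/\sigma$, and $S\ge H/2$ on a part of length $H/(2\sigma)$. With $\rho=d_w\psi_w$, and extrema taken over the interior of $I$,

$$\int_IS\rho\le\frac{H^2}{\sigma}\sup\rho,\qquad \int_{I\cap\{S\in Z_0\}}S\rho\ge\frac{H^2}{4\sigma}\inf\rho .$$

Group these cells by market, by monotonicity interval, and by $\lfloor\log_2(H^2/\sigma)\rfloor$. By Lemma 3.3, there are $O(k|W|N^4\log2\ell)$ groups.

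Order each group in the direction of decreasing density, and set aside its first cell. The surplus of every later cell is at most 8 times the contribution of its predecessor to (6). Lemma 4.1 bounds the payments in the cells set aside, and the result follows. $\square$

Taking $k=2$, we see that the gain is polynomially bounded for all unimodal densities, such as truncated lognormal ones.

## 5. A hub example with cubic gain

All our examples are built from a graph that steers each customer onto a prescribed flight.

**Definition 5.1** *A selector consists of a layered graph, markets from its first to its last layer, a customer measure $\mu$, and a designated flight for almost every customer, with the following property. For every $\delta>0$, there are arc costs, affine in $\alpha$ and of any sign, under which all customers outside a set of measure at most $\delta$ find their designated flight cheaper than every other by at least 1.*

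*A function of the customer is readable if it is the sum, along the designated flight, of fixed arc labels that are affine in $\alpha$.*

**Lemma 5.1** *Consider a selector with $N_0$ arcs, whose flights have $\ell_0$ arcs and share a node. Let $f,g,h$ be readable. Suppose that, up to a $\mu$-null set, $\{f>0,\ g>0\}$ is the union of $M\ge1$ sets $X_r$, indexed by distinct integers $r$, such that:*

*(i) the customers of $X_r$ share a designated flight $p_r$, and these flights are distinct;*

*(ii) $2^r<h\le2^{r+1}$ on $X_r$;*

*(iii) $\lambda\le2^r\mu(X_r)\le4\lambda$, for one constant $\lambda>0$.*

*Then there is an instance with the same customers, $4N_0+1$ legs, $\ell=\ell_0+1$ and $|A_1|=1$, whose gain is at least $M/40$. Its flights can be given distinct durations.*

**Proof.** *Construction.* Choose $\eta\in(0,1]$ so small that, for every $r$, the part of $X_r$ where $\min(f,g)>\eta2^r$ has measure at least $\frac34\lambda2^{-r}$. Let $L$ bound every $2^r$, and the absolute values of the three label sums on all flights, over $[0,\alpha_{\max}]$.

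Take the selector costs for $\delta=\lambda/(4L)$ and multiply them by $3L$. Call the customers outside the exceptional set *regular*.

Make four copies of the graph with these costs. Add the labels of $f$, $g$ and $\eta h$ to the second, third and fourth copy, respectively. In the first copy, split the common node into two nodes joined by the leader's leg, of zero duration. All other legs belong to the competition. Identify the four copies of each origin and of each destination.

Every flight stays in one copy and has exactly $\ell_0$ competing legs. Adding the same large multiple of $1+\alpha$ to all competing legs therefore makes their fares and durations positive without affecting any choice.

*Leg fares.* In each copy, a regular customer prefers the designated flight. For such a customer,

$$S=\max\{0,\min(f,g,\eta h)\}.$$

Every customer has $S\le\eta L$, by comparison of the first and fourth copies.

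At a leg fare $\tau>0$, the regular customers who pay lie in sets $X_r$ with $\eta2^{r+1}\ge\tau$. By (iii), their measure is at most $16\lambda\eta/\tau$. The other customers pay at most $\eta L\delta$ in total. Thus $R_{\rm leg}\le17\lambda\eta$.

*Flight fares.* Charge $\eta2^r$ on the first copy of $p_r$, and zero elsewhere. These fares are at most $L$, so a regular customer of $X_r$ with $\min(f,g)>\eta2^r$ strictly prefers that flight to all others. Since $\delta\le\frac14\lambda2^{-r}$, these customers have measure at least $\frac12\lambda2^{-r}$. Hence $R_{\rm flight}\ge M\lambda\eta/2$, and the gain is at least $M/34$.

Finally, increase the durations by small generic amounts. This changes $S$ uniformly little, and hence changes $R_{\rm leg}=R^*$ little. It also preserves the strict preferences outside a set of arbitrarily small measure. The gain remains at least $M/40$. $\square$

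Formula (2) suggests surpluses of the form fare × duration / duration. In the next example, the origin selects the fare, the destination selects one duration, and the VOT selects the other.

**Theorem 5.1** *For every $n\ge1$, there is an acyclic instance with $12n+1$ legs, $\ell=4$, $|A_1|=1$ and $n^2$ markets sharing one uniform density, whose gain is at least $n^3/40$.*

**Proof.** Let $i,j,k$ range over $\{0,\dots,n-1\}$. Join each origin $o_i$ to a hub $v$. Join $v$ to a second hub $v'$ by $n$ parallel arcs indexed by $j$, and join $v'$ to each destination $t_k$.

Set $\theta_0=0$, $\theta_j=\frac34 2^{nj}$ for $1\le j\le n$, and $\alpha_{\max}=\theta_n$. The designated flight uses the middle arc $j$ when $\theta_j<\alpha<\theta_{j+1}$.

To see that this is a selector, give that arc the cost $Q(\theta_1+\dots+\theta_j-j\alpha)$ and the outer arcs cost zero. The designated flight wins by at least $Q$ times the distance from $\alpha$ to the nearest $\theta_j$, and $Q$ can be arbitrarily large.

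With $\varepsilon_j=4^{-nj-1}$, the functions

$$f=2^{-nj}\alpha-2^i,\qquad g=2^i-\frac{2^{-nj}\alpha}{1+\varepsilon_j},\qquad h=2^{n^2k}\alpha$$

are readable, since each term belongs to one arc. Both $f$ and $g$ are positive exactly when

$$2^{i+nj}<\alpha<(1+\varepsilon_j)2^{i+nj}.$$

This interval lies in $(\theta_j,\theta_{j+1})$ and has length $2^{i-nj-2}$. In market $(o_i,t_k)$, call it $X_r$, where $r=i+nj+n^2k$. The $n^3$ indices $r$ are distinct, and $2^r<h<\frac54 2^r$ on $X_r$.

Give this market the demand $\alpha_{\max}2^{2-2i-n^2k}$. Under the uniform density, $\mu(X_r)=2^{-r}$, and Lemma 5.1 applies. $\square$

**Corollary 5.1** *Fix $\ell\ge4$. Over instances with at most $N$ legs and any number of markets, the worst-case gain is $\Theta(N^3)$, both for uniform and for log-concave densities.*

**Proof.** Combine Theorems 3.1 and 5.1. $\square$

## 6. Back to a single market

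With one market, all indices must be selected by the VOT. Fix integers $q\ge2$ and $s\ge1$, and let $\alpha_{\max}=q^s$. For noninteger $\alpha$, write

$$\alpha=j+\beta,\qquad j=\lfloor\alpha\rfloor=\sum_{i=1}^s j_i\,q^{s-i},\qquad J_t=\sum_{i=1}^t j_i\,q^{s-i},$$

where $j_1,\dots,j_s$ are the digits of $j$ in base $q$.

The following graph reads these digits. It adapts the recursive construction of Carstensen (1983) and Mulmuley and Shah (2001); see also Gajjar and Radhakrishnan (2019). We give a proof because we need its labels as well as its number of breakpoints.

**Lemma 6.1** *For $0\le t\le s$ and every integer $Y\ge0$, there is a layered graph $G_t(Y)$ with $3^t-1$ layers of arcs. Its inputs and outputs are indexed by $\{0,\dots,Y\}$, each node layer is indexed by a subset of $\{0,\dots,Y+tq\}$, and outdegrees are at most $q$. It has designated paths $P(x,j)$, from input $x$ to output $x$, such that:*

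*(i) for each $i\le t$, there is a fixed layer in which $P(x,j)$ raises the node index by $j_i$;*

*(ii) there are constant arc labels whose sum along $P(x,j)$ is $xJ_t$;*

*(iii) for each $\delta>0$ there are affine arc costs such that, whenever $\operatorname{dist}(\alpha,\mathbb Z)\ge\delta$, the cost of $P(x,j)$ does not depend on $x$, and every other path from input $x$ to an output costs at least 1 more.*

**Proof.** For $t=0$, take no arcs and let the inputs be the outputs.

To construct $G_{t+1}(Y)$, take three copies of $G_t(Y+q)$. For $0\le b<q$, join output $y$ of the first copy to input $y+b$ of the second, and output $y$ of the second to input $y-b$ of the third, whenever both ends exist. Delete the inputs of the first copy and the outputs of the third that exceed $Y$.

The new path $P(x,j)$ follows the designated paths of the three copies from the inputs $x$, $x+j_{t+1}$ and $x$. The size bounds and (i) are immediate.

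For (ii), keep the old labels on the first copy. Label the arc from $y$ to $y+b$ in the first link by $yb\,q^{s-t-1}$, and all other arcs by zero.

For (iii), give each copy $Q$ times its old costs. Add the old labels of (ii), multiplied by $-1$, $2$ and $-1$ in the respective copies. Give a link arc with shift $\pm b$ the cost $\frac12b(b+1)q^{s-t-1}-b\alpha$.

Let $u$ be the old cost of a designated path. Consider a path that follows designated paths in all three copies, with shifts $+b$ and $-b'$. The added labels contribute

$$\big(-x+2(x+b)-(x+b-b')\big)J_t=(b+b')J_t .$$

Its total cost is therefore $3Qu+\phi(b)+\phi(b')$, where

$$\phi(b)=\sum_{i=1}^b\big(J_t+i\,q^{s-t-1}-\alpha\big).$$

The summands are at most $-\delta$ for $i\le j_{t+1}$ and at least $\delta$ for $i>j_{t+1}$. Among these paths, the choice $b=b'=j_{t+1}$ thus wins by at least $\delta$, at a cost independent of $x$.

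Every other path costs at least $3Qu+Q$, less a constant independent of $Q$. Take $Q$ large, and then divide all costs by $\delta$. $\square$

Thus $G_s(0)$ is a selector for one market with any density on $[0,q^s]$. It has at most $3^sq(sq+1)$ arcs. By (i), different values of $j$ have different designated flights, and $\beta=\alpha-\sum_ij_iq^{s-i}$ is readable.

**Theorem 6.1** *For every integer $k$ with $1\le k\le q^s$, there is a one-market instance with $|A_1|=1$, $\ell=3^s$ and at most $4\cdot3^sq(sq+1)+1$ legs, whose gain is at least $k/40$. Its density is piecewise constant, with $2k+1$ pieces.*

*Consequently, for large $N$ and $3\le\ell\le N$, the worst-case gain over arbitrary densities is $N^{\Theta(\log\ell)}$.*

**Proof.** On $G_s(0)$, take $f=g=1$ and $h=\beta$. For each $j<k$, spread mass proportional to $2^j$ uniformly over the interval $2^{-j-2}<\beta<2^{-j-1}$. Put no mass elsewhere. Lemma 5.1 applies with $r=-j-2$.

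For the last assertion, take $q=\lfloor N^{1/4}\rfloor$, $s=\lfloor\log_3\min(\ell,N^{1/4})\rfloor$ and $k=q^s$. For large $N$, the instance has at most $N$ legs, and its gain is $N^{\Omega(\log\ell)}$. Theorem 4.1(i) gives the upper bound. $\square$

By Theorem 4.1(ii), a superpolynomial gain requires a density with superpolynomially many monotone pieces. For uniform and exponential densities, the network itself has to create the customer groups.

An *index* is a map of the form $\kappa(j)=(\kappa_1(j_1),\dots,\kappa_s(j_s))$.

**Lemma 6.2** *Let four indices each take at most $\nu$ values. There is a one-market selector with at most $4\nu3^sq(sq+1)$ arcs and $4(3^s-1)$ layers of arcs, whose designated flights depend only on $j$ and differ for different $j$. On it, every sum of terms $\varphi(\kappa(j))$ and $\varphi(\kappa(j))\beta$ is readable, where $\kappa$ is one of the four indices and $\varphi$ is any real function.*

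**Proof.** For one index $\kappa$, place copies of $G_s(0)$ in parallel, one for each value $z$ of $\kappa$. In copy $z$, consider the layer that reads digit $i$, and add 1 to the cost of each arc whose shift $b$ satisfies $\kappa_i(b)\ne z_i$.

The designated path in copy $\kappa(j)$ incurs no extra cost, and now beats every other path by at least 1. Labels may depend on the copy, so the stated terms are readable. Place the four resulting graphs in series. $\square$

**Theorem 6.2** *For every $\varepsilon\in(0,1)$, there is a constant $\ell(\varepsilon)$ for which there are one-market instances with arbitrarily large $N$, $|A_1|=1$ and $\ell\le\ell(\varepsilon)$, of each of the following kinds:*

*(i) the density is a truncated exponential, and the gain is at least $N^{3-\varepsilon}$;*

*(ii) the density is uniform, and the gain is at least $N^{\log_26-\varepsilon}$.*

**Proof.** Let $e_1,\dots,e_4$ be integer functions of $j$, each determined by one index, with $e_2\le e_3-2$ and $e_4\le e_3-1$. By Lemma 6.2, the functions

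$$f=2^{e_3}\beta-2^{e_2},\qquad g=2^{e_2}-(2^{e_3}-2^{e_4})\beta,\qquad h=2^{e_1}\beta$$

are readable. For each $j$, both $f$ and $g$ are positive exactly on the interval

$$I_j:\qquad 2^{e_2-e_3}<\beta<\frac{2^{e_2}}{2^{e_3}-2^{e_4}} .$$

The upper end is at most $2^{e_2-e_3+1}\le\frac12$. With $r=e_1+e_2-e_3$, we have $2^r<h<2^{r+1}$ on $I_j$, and

$$2^{E}\le2^r|I_j|\le2^{E+1},\qquad\text{where } E=e_1+2e_2-3e_3+e_4 . \tag{7}$$

It remains to make the $q^s$ values of $r$ distinct and to satisfy condition (iii) of Lemma 5.1. Below, $Q$ is an integer large enough to ensure the two inequalities on $e_3$.

(i) Let $s$ be a multiple of 3. Write $j=z_1+z_2+z_3$, where $z_1,z_2,z_3$ are the contributions of the first, middle and last third of the digits. Each is determined by an index with $q^{s/3}$ values. Set

$$e_1=2z_1,\qquad e_2=z_3,\qquad e_3=Q-z_2,\qquad e_4=-z_2 .$$

Then $r=2z_1+z_2+z_3-Q$ determines $j$, and $E=2j-3Q$.

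Take the density proportional to $4^{-\alpha}$. On $I_j$ we have $\frac12 4^{-j}\le4^{-\alpha}\le4^{-j}$, so by (7) the numbers $2^r\mu(I_j)$ lie within a factor 4 of each other.

For fixed $s$, Lemma 5.1 gives a gain of at least $q^s/40$ with $N=O(q^{s/3+2})$. Choose $s$ with $s/(s/3+2)>3-\varepsilon$, and let $q$ grow.

(ii) Here $E$ must be constant while $r$ varies. We use a digit construction of the kind found in sum-difference problems (see Katz and Tao 1999).

Let $\Omega$ consist of the six vectors in $\{0,1\}^4$ with exactly two ones, and let $q=6^b$. Identify each digit with a block of $b$ letters of $\Omega$, so that $j$ becomes a word $\omega^0,\dots,\omega^{bs-1}$. For $1\le i\le4$, set

$$z_i=\sum_t\omega^t_i\,10^t .$$

Each $z_i$ is determined by an index with $2^{bs}$ values. Take

$$e_1=6z_1,\qquad e_2=3z_2,\qquad e_3=Q-2z_3,\qquad e_4=6z_4 .$$

Then $E=6(z_1+z_2+z_3+z_4)-3Q$ is constant, since every letter has two ones.

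The decimal digits of $r+Q$ are $6\omega_1^t+3\omega_2^t+2\omega_3^t$. On $\Omega$ this expression takes the six distinct values $9,8,6,5,3,2$, so $r$ determines $j$.

By (7), Lemma 5.1 applies to the uniform density. For fixed $s$, it gives a gain of at least $6^{bs}/40$ with $N=O(2^{bs}36^b)$. Choose $s$ large, and then let $b$ grow.

In both cases $\ell\le4\cdot3^s$, which depends only on $\varepsilon$. $\square$

In our examples, the leader's fare depends on the competing legs of the itinerary. This is not essential to the superpolynomial bound. In the first copy of Lemma 5.1, replace each competing leg by a leg of the leader with the same duration, followed by an arc of zero duration carrying the old fare as an airport charge. The leader then operates its flights from end to end.

The surplus is unchanged, and the flight tariff remains available. Every user of a leg $a\in A_1$ has $S\ge T_a$, so $R_{\rm leg}\le|A_1|R^*$. The gain thus falls by a factor of at most $N$, and the bound $N^{\Omega(\log N)}$ survives.

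## 7. Conclusion

We have determined, in two regimes, how far the optimal revenue of the leg-based model can be improved by pricing flights. For uniform or log-concave densities and a fixed bound $\ell\ge4$ on the length of flights, the worst-case factor is cubic in the number of legs. For arbitrary densities and flight lengths, it is $N^{\Theta(\log N)}$. The examples use data of very different magnitudes, so they describe limits of the model rather than typical airline markets.

Two gaps remain in the log-concave case. We do not know whether the factor $\log2\ell$ in Theorem 3.1 is needed. For one market with a uniform density, we have shown only that the worst-case exponent lies between $\log_26$ and 3.
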